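# The Exact Value of Patience in Sequential Choice Bandits with Noisy Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform personalizes its actions to users with hidden thresholds. Each user tolerates $B$ actions above her threshold and leaves at the next one. Feedback is noisy, with law $P$ below the threshold and law $Q$ above it, so the platform does not know how much patience remains. We determine, for every pair $(P,Q)$, how fast the optimal loss on a long-lived user decays with $B$. It is $\rho^{B+o(B)}$, where

$$\rho=\min_{0\le s\le 1}\max\{g(s/2),g(s)\},\qquad g(u)=\int (dP)^u(dQ)^{1-u}.$$

In the soft feedback model of Rangi, Franceschetti and Tran-Thanh, with feedback probabilities $p_1$ and $p_2$, this gives $\rho=\min\{1-p_2,\sqrt{(1-p_1)(1-p_2)}\}$. For symmetric noise it gives $\rho=g(1/3)$, whereas binary hypothesis testing has rate $g(1/2)$. The lower bound holds for all policies, even when the threshold distribution is known. The upper bound holds for every threshold and is attained by a short recursive algorithm. We also find the full trade-off between abandonment and personalization error, and the exact exponent in $B$ of the regret over $N$ long-lived users when the feedback laws are unknown.

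## 1. Introduction

A service that sends notifications earns more by sending more, until the recipient has had enough. It can find her limit only by exceeding it, and she forgives a limited number of such mistakes. Often the service cannot even tell that it has made one. An annoyed user may stay silent, and a content user may complain by accident.

Rangi, Franceschetti and Tran-Thanh (2021) modeled this situation by sequential choice bandits with feedback. The model has two distinguishing ingredients: a patience budget, and unreliable feedback that hides how much of the budget has been spent. Their regret upper bound grows with the budget, their lower bound does not involve it, and they leave the dependence on the budget open. This paper determines what a unit of patience is worth, and how that depends on the feedback.

### 1.1 Sequential Choice Bandits with Feedback

There are $N$ users, with thresholds in $[0,1)$ drawn independently from a distribution $F$. In round $t$ with a user of threshold $\theta$, the platform plays an action $y_t\in[0,1]$. The round is a *crossing* if $y_t>\theta$. Let $C_t$ count the crossings in rounds $1,\dots,t$. The user abandons at crossing number $B+1$, where the integer $B\ge1$ is known. The reward in round $t$ is

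$$r(y_t)\,\mathbf 1(y_t\le\theta,\ C_t\le B).$$

*Assumption 1.* We have $0\le r\le1$, and $c_r(y-x)\le r(y)-r(x)\le L_r(y-x)$ for $x\le y$, where $c_r>0$.

*Assumption 2.* We have $F(y)-F(x)\ge L_c(y-x)$ for $0\le x\le y\le1$, where $L_c>0$.

The constant $c_r$ and Assumption 2 are used only in lower bounds.

### 1.2 Feedback models

Rewards are not observed. The platform sees abandonment when it happens, and after each action it sees a signal $z_t\in\mathcal Z$. Given the past, the signal has law $P$ if $y_t\le\theta$ and law $Q$ otherwise. We call $(P,Q)$ the *channel*, and write $p,q$ for densities with respect to a common measure $\mu$.

In the *soft feedback* model, the signal is positive, negative or silent. Under $P$ it is positive with probability $p_1$, under $Q$ it is negative with probability $p_2$, and otherwise it is silent. General channels also cover mistaken clicks and real-valued signals such as viewing time.

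*Hard feedback* is the case of mutually singular $P$ and $Q$. Unless stated otherwise, we assume that $P\ne Q$ and that they are not mutually singular. Define

$$g(u)=\int_{\{pq>0\}}p^uq^{1-u}\,d\mu,\qquad G(s)=\max\{g(s/2),g(s)\},\qquad \rho=\min_{0\le s\le1}G(s).\tag{1}$$

The function $g$ is positive, continuous and log-convex on $[0,1]$, and $0<\rho<1$. Logarithms are natural.

### 1.3 Objective function

The platform maximizes its expected reward, discounted by $\gamma\in(0,1)$ from each user's first round. Write $H=1/(1-\gamma)$. Knowing $\theta$ would yield $Hr(\theta)$, so we define the *loss* of a possibly randomized policy $\pi$ by

$$D(\pi,\theta)=r(\theta)-(1-\gamma)\,\mathbf E_\theta\sum_{t\ge1}\gamma^{t-1}r(y_t)\mathbf 1(y_t\le\theta,\ C_t\le B).$$

The optimal losses with a known distribution and with an adversarial threshold are

$$D_F=\inf_\pi\int D(\pi,\theta)\,dF(\theta)\ \le\ D_{\max}=\inf_\pi\sup_\theta D(\pi,\theta).$$

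### 1.4 Key novel aspects of the problem

With hard feedback, one unit of patience already suffices for vanishing loss. Raising the action in steps of $\sqrt{1-\gamma}$ and stepping back at the first crossing loses $O(\sqrt{1-\gamma})$.

With noise, the loss stays positive however long the user lives. Observations from $P$ are plentiful, but the platform can use only $B$ observations from $Q$, and it does not know which observations they are. Those same $B$ observations must show that the threshold has been passed and must also locate it. Finer steps locate it better, but create more occasions for a false alarm.

### 1.5 Contributions

Our main result, Theorem 3, shows that $D_F$ and $D_{\max}$ both equal $\rho^{B+o(B)}$, up to an additive term $(1-\gamma)(B+1)^4$. For bounded log-likelihood ratios, the factor $\rho^{o(B)}$ is polynomial in $B$. Corollary 1 gives the loss for every joint growth of patience and horizon.

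For soft feedback, the rate changes form at $p_1=p_2$. Negative feedback always improves the exponent. Positive feedback improves it only when $p_1>p_2$.

Theorem 4 characterizes all achievable pairs of exponents for the abandonment probability and the personalization error.

Theorem 5 shows that the optimal exponent is attained without knowing $F$ or the channel, and without making any user wait. For long-lived users, the optimal regret is $NH\rho^{B+o(B)}$.

## 2. Related Work

Schmit and Johari (2018) introduced threshold-based abandonment. They proved that a constant action is optimal when $B=0$, studied geometric patience with noiseless feedback, and suggested patience budgets as an extension. Rangi et al. (2021), the closest work to ours, introduced the budgeted model with soft feedback. Their analysis of exploration to accuracy $\eta$ bounds the fraction of lost users by a quantity of order $\log(1/\eta)/B$. Other models of departing users (Cao & Sun, 2019; Ben-Porat et al., 2022) do not involve searching for a threshold.

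Noiseless search with few overshoots is the classical egg dropping problem; see Papadopoulos (2026) for a recent treatment. Scanning upward and refining the step after an overshoot is also the idea behind the pricing algorithm of Kleinberg and Leighton (2003) and the exploration routine of Rangi et al. Our algorithm builds on that idea.

Noisy binary search goes back to Horstein (1963) and Burnashev and Zigangirov (1974). Later work treats monotone noise (Karp & Kleinberg, 2007), geometric convergence of the expected error (Waeber, Frazier & Henderson, 2013), and sharp query complexity (Gretta & Price, 2024). These papers charge for every query. Here only queries above the unknown target are charged, so the searcher cannot observe its own expenditure. We know of no earlier determination of the exponent under this constraint.

Backtracking through a tree in response to noisy evidence appears in sequential decoding (Fano, 1963) and in noisy search (Feige et al., 1994). Our exponential moment bounds and tilting argument follow Chernoff (1952) and Shannon, Gallager and Berlekamp (1967). Balancing a missed detection against exponentially many false alarms is familiar from asynchronous communication (Tchamkerten, Chandar & Wornell, 2009).

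## 3. Personalized Strategies and Safe Searches

Nothing is earned after abandonment. We may therefore analyze a policy as if actions and signals continued forever under the rule of Section 1.2.

**Definition 3.1.** A *$B$-safe search* is a possibly randomized procedure that plays a bounded number $T$ of actions and outputs $m\in[0,1]$, such that at most $B$ of its actions exceed $m$ on every signal sequence. Its *abandonment probability* and *personalization error* are

$$\alpha(\theta)=\mathbf P_\theta(m>\theta),\qquad \beta(\theta)=\mathbf E_\theta(\theta-m)_+ .$$

Let $\pi$ run such a search and then play $m$ forever. The user abandons exactly when $m>\theta$. Otherwise, the normalized reward is at least $\gamma^Tr(m)\ge r(m)-(1-\gamma)T$. Hence

$$D(\pi,\theta)\le\alpha(\theta)+L_r\beta(\theta)+(1-\gamma)\,\mathbf E_\theta[T\,\mathbf 1(m\le\theta)].\tag{2}$$

Conversely, take any policy and any round $t$. Let $m$ be the larger of $y_t$ and the $(B+1)$-th largest of $y_1,\dots,y_{t-1}$, the latter being $0$ if it does not exist. Playing the first $t-1$ actions and outputting $m$ is a $B$-safe search. The reward of round $t$ is zero if $m>\theta$, and at most $r(m)$ otherwise. Since $r(\theta)\ge c_r\theta$, for $\theta\ge1/4$ we get

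$$r(\theta)-\mathbf E_\theta[\text{reward of round }t]\ \ge\ \frac{c_r}{4}\big(\alpha(\theta)+\beta(\theta)\big).\tag{3}$$

Thus lower bounds for safe searches apply to all policies, including those that never settle on one action.

## 4. The Regret

Rangi et al. compare a learner with an oracle that knows $F$, the channel and the residual patience. They define its value through a recursion in which a silent round leaves the conditional law of the threshold unchanged. Since such a round can carry information, we use the oracle's actual optimal value instead. Our regret therefore differs from their $\delta$-regret.

**Definition 4.1.** Let $V$ be the optimal expected discounted reward from one user for a platform that knows $F$ and the channel, and is told the residual patience after each round. Let $V^\circ$ be the optimum when it is not told the residual patience. If an algorithm earns expected total discounted reward $\mathrm{Rew}(N)$ from $N$ users, its regrets are

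$$R(N)=NV-\mathrm{Rew}(N),\qquad R^\circ(N)=NV^\circ-\mathrm{Rew}(N).$$

## 5. Likelihood-Guided Scanning

Our algorithm, Likelihood-Guided Scanning (LGS), uses a *score* $X:\mathcal Z\to[-K,K]$. One should think of $X$ as a clipped version of $\log(q/p)$, so that a high score suggests a crossing.

LGS explores a tree of nested intervals of depth $B$, from left to right. On entering an interval, it plays the right endpoint. It keeps the sum $S$ of the scores along the current branch and the running maximum $U$ of that sum. The next step has length about $e^{-U/2}$. At depth $B$, it stops if enough of the peak evidence remains.

> **Algorithm 1: LGS with budget $B$, score $X$ and offset $h\in\mathbb R$**
>
> Call $\mathrm{Scan}(0,1,0,0,0)$. If this call returns, output $m=1$.
>
> $\mathrm{Scan}(\ell,u,k,S,U)$:
>
> 1. If $k=B$ and $S\ge U/2-h$, halt the whole search and output $m=\ell$.
> 2. If $k=B$ and $S<U/2-h$, return.
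> 3. Set $d=2^{-\lceil U/(2\log2)\rceil}$.
> 4. For $y=\ell+d,\ell+2d,\dots,u$: play $y$, observe $z$, and call $\mathrm{Scan}\big(y-d,\ y,\ k+1,\ S+X(z),\ \max\{U,S+X(z)\}\big)$.

Step lengths are powers of two and do not increase along a branch, so each interval is tiled exactly. The tree has bounded size because $U\le KB$. When the search halts at $\ell$, only the $B$ actions on the current branch exceed $\ell$. Thus LGS is $B$-safe.

For $s\in[0,1]$, define

$$\kappa(s,X)=\max_{u\in\{s/2,\,s\}}\ \max\big\{\mathbf E_Qe^{-uX},\ \mathbf E_Pe^{(1-u)X}\big\}.\tag{4}$$

If $\log(q/p)$ is bounded and $X=\log(q/p)$, then $\kappa(s,X)=G(s)$.

**Theorem 1.** *Let $s\in[0,1]$ and $\kappa=\kappa(s,X)$. For every $\theta\in[0,1)$, LGS satisfies*

$$\alpha(\theta)\le(B+1)e^{-sh}\kappa^B,\qquad \beta(\theta)\le(B+1)(B+2)e^{K+(1-s)h}\kappa^B.$$

*If $\kappa\le1$, then also $\mathbf E_\theta[T\,\mathbf 1(m\le\theta)]\le(B+1)^3e^{K/2}$.*

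*Proof.* See Appendix A.1. ∎

The converse involves a family of hybrid testing problems. For $1\le j\le B$ and $\lambda>0$, put

$$\Lambda_j(\lambda)=\int\min\Big\{\prod_{i=1}^Bq(z_i),\ \ \lambda\prod_{i\le j}\sqrt{p(z_i)q(z_i)}\prod_{i>j}p(z_i)\Big\}\,d\mu^{\otimes B}.\tag{5}$$

**Theorem 2.** *Every $B$-safe search satisfies, for all $\lambda>0$ and $1\le j\le B$,*

$$\int_{1/4}^1\big(\alpha(\theta)+\lambda\beta(\theta)\big)\,d\theta\ \ge\ \frac{\Lambda_j(\lambda)}{32(B+1)}.$$

*Proof.* See Appendix A.2. ∎

These two bounds have the same exponent, which gives the main result.

**Theorem 3 (The value of patience).** *Under Assumptions 1 and 2,*

$$\rho^{B+o(B)}\ \le\ D_F\ \le\ D_{\max}\ \le\ \rho^{B+o(B)}+(1-\gamma)(B+1)^4 .$$

*If $|\log(q/p)|$ is bounded, there are constants $c,C>0$ such that, for all $B\ge1$,*

$$cB^{-3/2}\rho^B\ \le\ D_F\ \le\ D_{\max}\ \le\ C\big(B^2\rho^B+(1-\gamma)B^3\big).$$

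*The constants and the $o(B)$ terms depend only on the channel, $c_r$, $L_r$ and $L_c$. In particular, they do not depend on $\gamma$.*

*Proof.* See Appendix A.3. ∎

**Corollary 1.** *As $H\to\infty$, uniformly in $B\ge1$, the total discounted losses $HD_F$ and $HD_{\max}$ both equal $H^{o(1)}\max\{1,H\rho^B\}$.*

*Proof.* See Appendix A.3. ∎

The critical amount of patience is therefore $\log H/\log(1/\rho)$. At this level the total loss is $H^{o(1)}$. At any fixed smaller fraction of it, the total loss is a positive power of $H$.

*Soft feedback.* Only silence has positive probability under both laws, so $g(u)=(1-p_1)^u(1-p_2)^{1-u}$. If $p_1\le p_2$, then $g$ is nondecreasing and $s=0$ is optimal in (1). Otherwise $g$ is decreasing and $s=1$ is optimal. Hence

$$\rho=\begin{cases}1-p_2,&p_1\le p_2,\\[2pt] \sqrt{(1-p_1)(1-p_2)},&p_1>p_2.\end{cases}$$

*Symmetric feedback.* If $g(u)=g(1-u)$, convexity shows that $s=2/3$ is optimal, so $\rho=g(1/3)$. For unit-variance Gaussians whose means differ by $\Delta$, we get $\rho=e^{-\Delta^2/9}$. The Chernoff rate for testing $P$ against $Q$ is $e^{-\Delta^2/8}$.

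A platform may weigh a lost user far more heavily than an imperfectly served one. Call $(a,b)\in[0,\infty)^2$ *achievable* if some sequence of $B$-safe searches has

$$\sup_\theta\alpha(\theta)\le e^{-aB+o(B)},\qquad \sup_\theta\beta(\theta)\le e^{-bB+o(B)}.$$

**Theorem 4.** *The pair $(a,b)$ is achievable if and only if $(1-s)a+sb\le-\log G(s)$ for some $s\in[0,1]$.*

*Proof.* See Appendix A.4. ∎

Finally, suppose that the channel is unknown and $\mathcal Z$ is finite. The population can supply the score in two rounds.

> **Algorithm 2: LGS for $N$ simultaneous users and an unknown channel ($B\ge2$)**
>
> 1. Play $0$ to every user, and let $\hat P$ be the empirical law of the signals.
> 2. Play $1$ to every user, and let $\hat Q$ be the empirical law of the signals.
> 3. Set $K=(\log B)/8$. Minimize (4), computed with $(\hat P,\hat Q)$, over $s\in[0,1]$ and $X\in[-K,K]^{\mathcal Z}$.
> 4. For each user, run LGS with budget $B-1$, this score and $h=0$. Then play its output forever.

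**Theorem 5.** *Fix a channel on a finite set $\mathcal Z$, let Assumption 1 hold, and let $B\to\infty$ with $N\ge B^2$.*

*(a) For every $\gamma$ and every sequence of thresholds, Algorithm 2 has loss at most $\rho^{B+o(B)}+(1-\gamma)(B+1)^4$ on each user. Consequently, for every $F$,*

$$R^\circ(N)\le R(N)\le NH\rho^{B+o(B)}+N(B+1)^4.$$

*Suppose in addition that $1-\gamma\le\rho^{(1+\varepsilon)B}$ for a fixed $\varepsilon>0$. The last bound is then $NH\rho^{B+o(B)}$, and it is tight in the following two senses.*

*(b) For every $F$ satisfying Assumption 2, every algorithm has $R(N)\ge NH\rho^{B+o(B)}$, even if it knows $F$ and the channel.*

*(c) Suppose $\min_ug(u)<\rho$ and $N=e^{o(B)}$. For every algorithm that is not told $F$, some finitely supported $F$ gives $R^\circ(N)\ge NH\rho^{B+o(B)}$.*

*Proof.* See Appendix A.5. ∎

The channel condition in (c) holds for soft feedback with $p_1>p_2$. It also holds whenever $P$ and $Q$ are mutually absolutely continuous, since $g$ then has a unique minimizer, which lies in $(0,1)$.

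### 5.1 Merits of the algorithm

LGS needs no knowledge of $F$, $r$ or $\gamma$, and it never estimates the residual patience. It stores $O(B)$ numbers per user. Although its error is exponentially small, the expected search time spent on users who stay is polynomial in $B$. In Algorithm 2, every user is served from the first round.

The proof of Theorem 1 uses the channel only through the four moment bounds in (4). The signal law may therefore vary with the action and the threshold, provided those bounds hold on the appropriate side. This covers users who become more likely to complain as the overshoot grows.

### 5.2 Key Technical Contributions

The upper bound rests on a property of the tree: whatever the threshold is, its first $B$ crossings lie on the branch that contains it. The hidden budget thus becomes the visible depth of the recursion. The step length $e^{-U/2}$ makes false stops at all scales obey the same exponential bound.

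The lower bound examines an arbitrary search at its $j$-th crossing. At that moment, the threshold lies in an interval whose points have all produced the same likelihood. If the interval is long, only $B-j$ crossings remain to resolve it. If it is short, a user with a much higher threshold must be carried past many such intervals without a false stop. The geometric mean of these two costs does not depend on the length of the interval. This is the source of the square roots in (5).

### 5.3 Numerical results

The table evaluates formula (1); it does not report simulations. The last column is $\log10/\log(1/\rho)$, the asymptotic amount of patience that buys a tenfold reduction in loss.

| Feedback | Testing rate $\min_u g(u)$ | Personalization rate $\rho$ | Patience per factor of 10 |
|---|---|---|---|
| Soft, $p_1=0.2,\ p_2=0.5$ | 0.500 | 0.500 | 3.3 |
| Soft, $p_1=0.5,\ p_2=0.2$ | 0.500 | 0.632 | 5.0 |
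| Soft, $p_1=0.9,\ p_2=0.5$ | 0.100 | 0.224 | 1.5 |
| Binary, flipped with probability 0.1 | 0.600 | 0.641 | 5.2 |
| Gaussian, $\Delta=1$ | 0.882 | 0.895 | 20.7 |

## 6. Conclusion

On the exponential scale, each unit of patience multiplies the optimal loss on a long-lived user by the explicit constant $\rho$. This constant depends only on the feedback channel, and knowing a threshold distribution that satisfies Assumption 2 does not improve it.

Our results concern the dependence on patience and horizon. They do not address the growth of $R^\circ(N)$ in $N$ for fixed $B$ and $\gamma$. They also leave open the exact polynomial factor in Theorem 3, and the case where the budget itself is unknown.

## Appendix A. Theorems and Proofs

### A.1 Proof of Theorem 1

Fix $\theta$, and generate the whole tree in advance from the top down. The root is $[0,1)$. Every other node $[\ell,u)$ receives a fresh signal, with law $Q$ if $u>\theta$ and law $P$ otherwise. Children are formed as in Algorithm 1.

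Along a branch, let $S_k$ be the sum of the first $k$ scores, with $S_0=0$. Let $U_k=\max_{0\le i\le k}S_i$, and let $d_k$ be the length of the node at depth $k$. Call a leaf *accepted* if $S_B\ge U_B/2-h$. LGS traverses this tree and stops at the leftmost accepted leaf.

For $k\ge1$ we have $\frac12e^{-U_{k-1}/2}<d_k\le e^{-U_{k-1}/2}$ and $U_{k-1}\le U_k\le U_{k-1}+K$. Therefore

$$d_k^2\le e^{K-U_k}\quad(0\le k\le B),\qquad 1/d_B\le2e^{U_B/2}.\tag{6}$$

**Abandonment.** The signals on the branch containing $\theta$ are independent with law $Q$. If $m>\theta$, the leaf of this branch is rejected, so $S_j/2-S_B-h>0$ for some $j\in\{0,\dots,B\}$. By Markov's inequality,

$$\alpha(\theta)\le e^{-sh}\sum_{j=0}^B\big(\mathbf E_Qe^{-sX/2}\big)^j\big(\mathbf E_Qe^{-sX}\big)^{B-j}\le(B+1)e^{-sh}\kappa^B.$$

**Personalization error.** From now on, $S_k,U_k,d_k$ refer to the branch of $\theta$. An argument $(x)$ indicates the branch of a point $x$.

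For $k<B$, consider the depth-$k$ node containing $\theta$. Let $J_k$ be the union of those of its children that lie to the left of the child containing $\theta$. Let $J_B$ be the leaf containing $\theta$. Then $|J_k|\le d_k$, and $J_k$ is determined by the first $k$ signals on the branch of $\theta$. Write $\mathcal F_k$ for the $\sigma$-field of these signals.

If $m\le\theta$, the search stops at an accepted leaf in some $J_k$, and $\theta-m\le d_k$. Counting leaves by integration gives

$$(\theta-m)_+\le\sum_{k=0}^Bd_k\int_{J_k}\frac{\mathbf 1(\text{the leaf of }x\text{ is accepted})}{d_B(x)}\,dx.\tag{7}$$

Condition on $\mathcal F_k$ and fix $x\in J_k$. The branch of $x$ shares its first $k$ signals with that of $\theta$. Its other $B-k$ signals are independent with law $P$. Let $S'$ be the sum of their scores, and let $U'\ge0$ be the maximum of the partial sums, including the empty sum. Then $S_B(x)=S_k+S'$ and $U_B(x)\le U_k+U'$.

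The indicator in (7) is at most $\exp\big((1-s)(S_B(x)-U_B(x)/2+h)\big)$. By (6), the integrand is therefore at most

$$2e^{(1-s)h}\cdot e^{sU_k/2+(1-s)S_k}\cdot e^{sU'/2+(1-s)S'}.$$

Bounding the maximum in $U'$ by a sum over its possible positions gives

$$\mathbf E\big[e^{sU'/2+(1-s)S'}\mid\mathcal F_k\big]\le\sum_{i=0}^{B-k}\big(\mathbf E_Pe^{(1-s/2)X}\big)^i\big(\mathbf E_Pe^{(1-s)X}\big)^{B-k-i}\le(B-k+1)\kappa^{B-k}.$$

Next, (6) and $U_k\ge S_k$ imply

$$d_k|J_k|\,e^{sU_k/2+(1-s)S_k}\le e^{K-(1-s/2)U_k+(1-s)S_k}\le e^Ke^{-sS_k/2}.$$

The right side has expectation at most $e^K\kappa^k$. Thus the $k$-th term of (7) has expectation at most $2(B-k+1)e^{K+(1-s)h}\kappa^B$. Summing over $k$ proves the bound on $\beta$.

**Duration.** On $\{m\le\theta\}$, every visited node lies on the branch of a leaf in $\bigcup_kJ_k$. Hence

$$T\,\mathbf 1(m\le\theta)\le B\sum_{k=0}^B\int_{J_k}\frac{dx}{d_B(x)}.$$

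If $\kappa\le1$, Jensen's inequality gives $\mathbf E_Pe^{X/2}\le\kappa^{1/(2-s)}\le1$, so $\mathbf E[e^{U'/2}\mid\mathcal F_k]\le B-k+1$. By (6), we have $|J_k|\le e^{(K-U_k)/2}$ and $1/d_B(x)\le2e^{(U_k+U')/2}$. The $k$-th integral thus has expectation at most $2e^{K/2}(B-k+1)$. The total is at most $B(B+1)(B+2)e^{K/2}\le(B+1)^3e^{K/2}$. ∎

### A.2 Proof of Theorem 2

We first allow a threshold $x\in[0,1]$, where $x=1$ means that all signals have law $P$. For a $B$-safe search, put

$$A=\int_0^1\mathbf P_x(m>x)\,dx,\qquad E=\int_0^1\mathbf E_x(x-m)_+\,dx.$$

Steps 1–5 prove that

$$5A+4\lambda E+\lambda(B+1)\,\mathbf P_1(m<1)\ \ge\ \Lambda_j(\lambda).\tag{8}$$

By conditioning on internal randomness, assume that the search is deterministic. By padding with the action $0$, assume that it plays exactly $n$ actions. For the analysis only, append $j$ further actions equal to $1$. They generate signals but do not affect $m$, and they are not counted in the definition of safety.

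**Step 1: the $j$-th crossing.** Let $b_t$ be the $j$-th largest of $y_1,\dots,y_t$, with $b_t=0$ for $t<j$. The intervals $I_t=[b_{t-1},b_t)$, for $1\le t\le n+j$, partition $[0,1)$. A point $x$ lies in $I_t$ exactly when round $t$ is its $j$-th crossing. Call this round $\tau(x)$.

Fix a signal history $\omega=(z_1,\dots,z_t)$ with $I_t\ne\emptyset$. For every $x\in I_t$, the actions exceeding $x$ so far are the same $j$ actions, namely those that are at least $b_t$. Hence $\omega$ has the same density $f_t(\omega)$ under all $x\in I_t$. When $f_t>0$, its density under $x=1$ is $f_tW_t$, where $W_t$ is the product of $p(z_i)/q(z_i)$ over those $j$ rounds.

For a nonnegative quantity $\xi$ depending on $(t,\omega)$, write

$$\langle\xi\rangle=\sum_t\int_{\{I_t\ne\emptyset,\ f_t>0\}}f_t(\omega)\,\xi(t,\omega)\,d\mu^{\otimes t}(\omega).$$

By Tonelli's theorem, every nonnegative measurable $\varphi$ satisfies

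$$\int_0^1\mathbf E_x\,\varphi(x,z_1,\dots,z_{\tau(x)})\,dx=\Big\langle\int_{I_t}\varphi(x,\omega)\,dx\Big\rangle.\tag{9}$$

**Step 2: a testing inequality.** For $v\ge0$, define

$$\psi(v)=\int\min\big\{q^{\otimes(B-j)},\,v\,p^{\otimes(B-j)}\big\}\,d\mu^{\otimes(B-j)},$$

with $\psi(v)=\min\{1,v\}$ if $j=B$. This function is nondecreasing. It satisfies $\psi(v/2)\ge\psi(v)/2$ and $\psi(v)\le\min\{1,v\}$.

Let $\mathbf P^\omega_x$ be the law of the search continued from $\omega$ with threshold $x$. We claim that, for $x\in I_t$ and $x<x'\le1$,

$$\mathbf P_x^\omega(m>x)+v\,\mathbf P_{x'}^\omega(m\le x)\ \ge\ \psi(v).\tag{10}$$

If $t\ge n$, then $m$ is already determined, and the left side is at least $\min\{1,v\}$.

If $t<n$, suppose we are given $B-j$ independent samples, all from $Q$ or all from $P$. Continue the search from $\omega$. Answer actions at most $x$ with fresh draws from $P$, actions above $x'$ with fresh draws from $Q$, and actions in $(x,x']$ with the given samples. If the search requests more than $B-j$ of these samples, it has played at least $B+1$ actions above $x$, so safety forces $m>x$.

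We can therefore always decide whether $m>x$. This is a randomized test of $Q^{\otimes(B-j)}$ against $P^{\otimes(B-j)}$ whose two error probabilities are those in (10). The weighted error of any such test is at least $\psi(v)$, which proves the claim.

**Step 3: a nearby alternative.** For $x$ in the left half of $I_t$, take $x'=x+|I_t|/2$ and $v=\lambda|I_t|/2$ in (10). On $\{m\le x\}$ we have $x'-m\ge|I_t|/2$. Integrating over the left half gives

$$\int_{I_t}\big[\mathbf P^\omega_x(m>x)+\lambda\mathbf E^\omega_x(x-m)_+\big]dx\ \ge\ \frac{|I_t|}2\,\psi\Big(\frac{\lambda|I_t|}2\Big)\ \ge\ \frac{|I_t|}4\,\psi(\lambda|I_t|).$$

By (9),

$$4(A+\lambda E)\ \ge\ \big\langle|I_t|\,\psi(\lambda|I_t|)\big\rangle.\tag{11}$$

**Step 4: a distant alternative.** Now take $x'=1$ and $v=\lambda W_t/|I_t|$ in (10), and integrate over $x\in I_t$. Since $m\le x$ implies $m<b_t$,

$$\int_{I_t}\mathbf P_x^\omega(m>x)\,dx+\lambda W_t\,\mathbf P_1^\omega(m<b_t)\ \ge\ |I_t|\,\psi(\lambda W_t/|I_t|).$$

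The right endpoints of the nonempty intervals $I_t$ are distinct. Each is either an action of the search or equal to $1$. By safety, at most $(B+1)\mathbf 1(m<1)$ of them exceed $m$. Because $f_tW_t$ is the density under $x=1$,

$$\big\langle W_t\,\mathbf P_1^\omega(m<b_t)\big\rangle\le\mathbf E_1\#\{t:I_t\ne\emptyset,\ b_t>m\}\le(B+1)\,\mathbf P_1(m<1).$$

Using (9) again,

$$A+\lambda(B+1)\,\mathbf P_1(m<1)\ \ge\ \big\langle|I_t|\,\psi(\lambda W_t/|I_t|)\big\rangle.\tag{12}$$

**Step 5: eliminating the interval length.** We have $\max\{|I_t|,W_t/|I_t|\}\ge\sqrt{W_t}$. Adding (11) and (12) shows that the left side of (8) is at least

$$\Big\langle|I_t|\,\psi\big(\lambda\sqrt{W_t}\big)\Big\rangle=\int_0^1\mathbf E_x\,\psi\Big(\lambda\sqrt{W_{\tau(x)}}\Big)\,dx.$$

Whether a round crosses $x$ is determined before its signal is drawn. Under $x$, the signals of the first $j$ crossings are therefore independent with law $Q$. By (5), the last expectation equals $\Lambda_j(\lambda)$ for every $x<1$. This proves (8).

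**Step 6: rescaling.** Take the search in the theorem and fix $\theta'\in[3/4,1)$. Let $\chi(y)=\min\{1,\max\{0,4y-1\}\}$. Build a second search that simulates the first as follows.

- When the first plays $y\le\theta'$, play $\chi(y)$ and pass on the signal.
- When the first plays $y>\theta'$, play $0$ and pass on an independent draw from $Q$.
- When the first outputs $m$, output $\chi(m)$.

The second search is $B$-safe because $\chi$ is nondecreasing. Under $x<1$, the simulated search runs as under $\theta=(1+x)/4$. Under $x=1$, it runs as under $\theta'$. The quantities in (8) for the second search therefore satisfy

$$A=4\int_{1/4}^{1/2}\alpha,\qquad E\le16\int_{1/4}^{1/2}\beta,\qquad \mathbf P_1(\chi(m)<1)=\mathbf P_{\theta'}(m<1/2)\le4\beta(\theta').$$

Substitute these into (8) and average over $\theta'\in[3/4,1)$:

$$20\int_{1/4}^{1/2}\alpha+64\lambda\int_{1/4}^{1/2}\beta+16\lambda(B+1)\int_{3/4}^1\beta\ \ge\ \Lambda_j(\lambda).$$

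Since $B\ge1$, the theorem follows. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

We use Lemmas 1 and 2 from Appendix A.6.

**Lower bound.** The loss is a weighted average of the nonnegative losses of individual rounds. Apply (3), Assumption 2 and Theorem 2 with $\lambda=1$ to each round. This gives

$$D_F\ \ge\ \frac{c_rL_c}{128(B+1)}\max_{1\le j\le B}\Lambda_j(1).$$

By Lemma 2, the right side is at least $\rho^{B+o(B)}$. If $|\log(q/p)|\le K$, then $G_K=G$ in that lemma, and the right side is at least $cB^{-3/2}\rho^B$.

**Upper bound.** Take $K=2\log(B+1)$ and $h=0$. By Lemma 1, we can choose $(s,X)$ with $|X|\le K$ and $\kappa(s,X)\le\min\{1,\rho+o(1)\}$. Theorem 1 and (2) give the first upper bound. If $\log(q/p)$ is bounded, use it as the score and let $s$ minimize $G$. Then $\kappa=\rho$ and $K$ is constant, which gives the second. ∎

**The corollary.** Whatever the first action $y$ is, the expected loss in round one is at least

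$$c_rL_c\,\frac{y^2+(1-y)^2}{2}\ \ge\ \frac{c_rL_c}{4}.$$

Thus $HD_F\ge c_rL_c/4$. Let $B_H=\lceil\log H/\log(1/\rho)\rceil$. For $B\le B_H$, the factors $\rho^{o(B)}$ and $(B+1)^4$ in Theorem 3 are $H^{o(1)}$ uniformly, which proves the claim in this range. For $B>B_H$, running LGS with budget $B_H$ gives $HD_{\max}\le H^{o(1)}$. ∎

### A.4 Proof of Theorem 4

Suppose that $(1-s)a+sb\le-\log G(s)$, and fix $\varepsilon>0$. By continuity of $G$ and Lemma 1, there are $s'\in(0,1)$ and a bounded score $X$ with

$$\log\kappa(s',X)\le-(1-s')a-s'b+\varepsilon.$$

With $h=(a-b)B$, Theorem 1 gives $\alpha\le e^{-(a-\varepsilon)B+o(B)}$ and $\beta\le e^{-(b-\varepsilon)B+o(B)}$, uniformly in $\theta$. Letting $\varepsilon$ decrease to zero sufficiently slowly with $B$ shows that $(a,b)$ is achievable.

Conversely, suppose that $(a,b)$ is achievable. Theorem 2 and Lemma 2, with $\lambda=e^{(b-a)B}$, give

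$$e^{-aB+o(B)}\ \ge\ \min_{s\in[0,1]}e^{s(b-a)B}G(s)^B.$$

Hence $\min_s\{(1-s)a+sb+\log G(s)\}\le0$, and the minimum is attained by continuity. ∎

### A.5 Proof of Theorem 5

Each regret equals $H$ times the sum, over users, of the learner's expected loss minus the corresponding oracle's expected loss.

**(a)** Since thresholds lie in $[0,1)$, the first two rounds supply $N$ independent samples from each of $P$ and $Q$. By Hoeffding's inequality, all empirical frequencies are within $B^{-1/4}$ of the truth, except with probability at most $4|\mathcal Z|e^{-2B^{3/2}}$.

On this good event, the empirical and true values of (4) differ by at most $|\mathcal Z|B^{-1/4}e^K=|\mathcal Z|B^{-1/8}$, uniformly in $(s,X)$. By Lemma 1, the chosen pair has $\kappa(s,X)\le\rho+o(1)$, which is below $1$ for large $B$.

Each user has spent exactly one unit of patience. Apply Theorem 1 and (2) with budget $B-1$, conditionally on the first two rounds. The loss is at most

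$$4|\mathcal Z|e^{-2B^{3/2}}+\rho^{B+o(B)}+(1-\gamma)\big(2+B^3e^{K/2}\big).$$

This implies the stated loss bound. The regret bounds follow because the oracles' losses are nonnegative and $V^\circ\le V$.

**(b)** Fix a user. The other thresholds are independent of hers, so interactions with the other users can be simulated using internal randomness. Until she abandons, any algorithm therefore acts on her as a randomized single-user policy. By Theorem 3, its expected loss is at least $\rho^{B+o(B)}$.

The oracle that is told the residual patience detects every crossing. Let $M=\lceil2/\rho\rceil$. In each of $B$ stages, it cuts its current interval into $M$ equal parts and plays the interior cut points in increasing order, stopping at the first crossing. This identifies the part containing $\theta$ using at most one crossing. Afterwards it plays the left endpoint forever. Its loss is at most

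$$L_r(\rho/2)^B+MB(1-\gamma),$$

which is exponentially smaller than $\rho^B$. Subtracting proves (b).

**(c)** Draw $2N$ independent uniform points from $[0,1)$, and let $F$ be uniform on them. Each user picks one of these points at random. With probability at least $1/2$, a given user's pick is shared by no other user. Conditionally on such a pattern of picks, her threshold is uniform and independent of the other thresholds. As in (b), the learner's loss on her, averaged over $F$, is at least $\rho^{B+o(B)}$.

An oracle that knows $F$ can sort its points as $a_1<\dots<a_{2N}$. For $i=2,3,\dots$, it plays $a_i$ exactly $B$ times and applies the likelihood ratio test to those signals. When a test first favors $Q$, it plays $a_{i-1}$ forever. If none does, it plays $a_{2N}$ forever.

The two error probabilities of each test sum to

$$\int\min\{p^{\otimes B},q^{\otimes B}\}\,d\mu^{\otimes B}\le\big(\min_ug(u)\big)^B.$$

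If no test errs, the oracle settles on $\theta$ after at most $B$ crossings. Its loss is thus at most $2N(\min_ug(u))^B+2NB(1-\gamma)$, which is exponentially smaller than $\rho^B$. The regret averaged over $F$ is therefore at least $NH\rho^{B+o(B)}$, and some $F$ attains at least the average. ∎

### A.6 Miscellaneous results

**Lemma 1.** *Let $X_K$ be $\log(q/p)$ clipped to $[-K,K]$. For $s\in(0,1)$,*

$$\kappa(s,X_K)\le G(s)+e^{-K\min\{s/2,\,1-s\}}.$$

*Consequently, as $K\to\infty$, there are pairs $(s,X)$ with $|X|\le K$ and $\kappa(s,X)\le\min\{1,\rho+o(1)\}$.*

*Proof.* Let $u\in(0,1)$. Where $\log(q/p)\le K$, we have $qe^{-uX_K}\le p^uq^{1-u}$. Elsewhere $X_K=K$. Hence $\mathbf E_Qe^{-uX_K}\le g(u)+e^{-uK}$. In the same way, $\mathbf E_Pe^{(1-u)X_K}\le g(u)+e^{-(1-u)K}$.

Taking $u=s/2$ and $u=s$ proves the inequality. The last claim follows because $\inf_{0<s<1}G(s)=\rho$ by continuity, and because $X=0$ has $\kappa=1$. ∎

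For $K>0$, let $\mathcal Z_K=\{pq>0,\ |\log(p/q)|\le K\}$. Define $g_K$ and $G_K$ as in (1), with the integral restricted to $\mathcal Z_K$.

**Lemma 2.** *If $Q(\mathcal Z_K)>0$, then for all $B\ge1$ and $\lambda>0$,*

$$\max_{1\le j\le B}\Lambda_j(\lambda)\ \ge\ \frac{e^{-21K}}{2\sqrt B}\ \min_{s\in[0,1]}\lambda^sG_K(s)^B.$$

*Consequently, $\max_j\Lambda_j(\lambda)\ge e^{-o(B)}\min_s\lambda^sG(s)^B$, uniformly in $\lambda$.*

*Proof.* On $[0,1]\times[0,B]$, the function

$$(s,v)\mapsto s\log\lambda+v\log g_K(s/2)+(B-v)\log g_K(s)$$

is continuous, convex in $s$ and affine in $v$. By the minimax theorem, there is a $v^*$ at which its minimum over $s$ equals $\min_s\log(\lambda^sG_K(s)^B)$.

Choose $j\in\{1,\dots,B\}$ with $|j-v^*|\le1$, and put $\Psi(s)=\lambda^sg_K(s/2)^jg_K(s)^{B-j}$. Since $|\log g_K(s/2)-\log g_K(s)|\le K$,

$$\min_s\Psi(s)\ \ge\ e^{-K}\min_s\lambda^sG_K(s)^B.\tag{13}$$

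Let $s$ minimize $\Psi$ on $[0,1]$. On $\mathcal Z_K^B$, define

$$Y=\log\lambda+\frac12\sum_{i\le j}\log\frac{p(z_i)}{q(z_i)}+\sum_{i>j}\log\frac{p(z_i)}{q(z_i)}.$$

Let $\nu$ be the product probability measure on $\mathcal Z_K^B$ with density $q^{\otimes B}e^{sY}/\Psi(s)$. Restricting the integral (5) gives

$$\Lambda_j(\lambda)\ \ge\ \Psi(s)\,\mathbf E_\nu\min\{e^{-sY},e^{(1-s)Y}\}.$$

The mean $\bar Y=\mathbf E_\nu Y$ equals $\Psi'(s)/\Psi(s)$. It is zero if $0<s<1$, nonnegative if $s=0$, and nonpositive if $s=1$. In every case $-s\bar Y\ge0$ and $(1-s)\bar Y\ge0$. Therefore

$$\Lambda_j(\lambda)\ \ge\ \Psi(s)\,\mathbf E_\nu e^{-|Y-\bar Y|}\ \ge\ \Psi(s)\,e^{-20K}\,\nu(|Y-\bar Y|\le20K).\tag{14}$$

Under $\nu$, the variable $Y-\bar Y$ is a sum of $B$ independent centered terms, each bounded by $2K$ in absolute value. Its variance satisfies $\sigma^2\le BK^2$. If $\sigma\le14K$, Chebyshev's inequality shows that the probability in (14) is at least $1/2$.

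If $\sigma>14K$, we use the Berry–Esseen theorem. For independent centered $\xi_i$ with total variance $\sigma^2$, it states that the distribution function of $\sum_i\xi_i/\sigma$ differs from the standard normal one by at most $C_0\sum_i\mathbf E|\xi_i|^3/\sigma^3$, where $C_0\le1$ (Shevtsova, 2010). Here this error is at most $2K/\sigma$. The normal density exceeds $0.14$ on $[-20/14,20/14]$, so the probability in (14) is at least

$$0.14\cdot\frac{40K}{\sigma}-\frac{4K}{\sigma}\ \ge\ \frac K\sigma\ \ge\ \frac1{\sqrt B}.$$

Together with (13) and (14), this proves the first claim.

Finally, the continuous functions $g_K$ increase to the continuous positive function $g$ on $[0,1]$. By Dini's theorem, $G_K/G\to1$ uniformly. For each $\varepsilon>0$, apply the first claim with a fixed $K$ for which $G_K\ge e^{-\varepsilon}G$. This proves the second claim. ∎
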